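# Forgetting Without Contraction: Diffusion Samplers Can Erase Exponentially Many Starting Points in Dimension-Free Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the output of a stochastic diffusion sampler stop revealing its starting point? With a Lipschitz score, two starts at distance $\sqrt d$ need time of order $\log d$ to contract to bounded distance. We show that they can be forgotten much sooner. For any separated list of starts, even an exponentially large net of the ball, we construct one Lipschitz score under which all their output laws agree up to $e^{-\Omega(d)}$ in total variation at a universal horizon. The Lipschitz constant is independent of $d$, and the score has exponentially small $L^2$ error for Gaussian data. Runs with shared noise remain $\Omega(\sqrt d)$ apart throughout. The drift turns the sampler into a wiretap encoder. We also prove two limits on erasure. Every Lipschitz sampler with a fixed number of steps distinguishes two random starts almost perfectly in high dimension. In fixed dimension, total variation between two starts decays at most doubly exponentially in the horizon, and doubly exponential decay occurs when $d\ge4$.

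## 1 Introduction

A score-based diffusion model generates a sample by running a learned SDE from Gaussian noise [Song et al., 2021]. Its standard guarantees average over that noise [Chen et al., 2023, Benton et al., 2024]. Image editing [Meng et al., 2022] and watermarks placed in the initial noise [Wen et al., 2023] depend instead on what survives from one particular start.

**The erasure question.** Nguyen and Lauw [2026] study the output law $\mathcal H^x$ from a fixed start $x$. They certify $\mathcal H^x\ne\mathcal H^y$ when the output means are far enough apart, and they bound the mean separation from above by the contraction of coupled trajectories. They point out that failure of this certificate does not establish that the start has been erased. This leaves two questions under their hypothesis of a Lipschitz score.

1. **Erasure.** Can the output laws become indistinguishable while the coupled trajectories remain far apart?
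2. **Diversity.** How much dependence on the start does Lipschitz continuity guarantee by itself?

### 1.1 Contributions

- **Erasure at a universal horizon** (Theorem 1). One Lipschitz score sends every start in a prescribed separated list to the same output law, up to error $e^{-d/10}$. Neither the Lipschitz constant nor the number of steps grows with $d$. The score differs from the exact Gaussian score on a set of volume at most $e^{-d}$, although the exact score needs horizon $\Omega(\log d)$.
- **Random starts survive** (Theorem 2). For every Lipschitz sampler with a fixed step size and number of steps, two independent Gaussian starts have nearly singular output laws with probability $1-e^{-\Omega(d)}$. Thus the list in Theorem 1 cannot be replaced by the whole ball.
- **A doubly exponential limit on forgetting** (Theorem 3). Distinct starts never have equal output laws. We give a doubly exponential lower bound that is uniform in the step size, and an example in dimension four with doubly exponential decay.

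**Scope.** We use the Euler sampler for the Ornstein–Uhlenbeck (OU) model. Theorem 1 is an existence result: it shows what Lipschitz regularity and small training loss permit. We do not claim that training finds this score or that it can be evaluated efficiently.

## 2 Related Work

**Forgetting in diffusion models.** Strasman et al. [2026] prove forgetting by a Harris argument, with constants that depend on dimension. Giapitzakis et al. [2026] quantify the attenuation of score errors under Poincaré-type conditions. Brešar and Mijatović [2024] show that a class of ergodic diffusions with at most linear drift cannot forget substantially faster than OU. Our drift depends on time and on the list of starts, so it lies outside their setting. We know of no earlier construction of dimension-free erasure with a Lipschitz drift.

**Backward uniqueness.** Doubly exponential lower bounds for advection–diffusion are due to Miles and Doering [2018], following Poon [1996]. Theorem 3(i) adapts their frequency argument to the Euler scheme with point starts. Doubly exponential decay is known for specially chosen data under linear flows, and for toral automorphisms alternated with diffusion [Feng and Iyer, 2019, Rowan, 2025]. For incompressible flows on the torus, Rowan [2025] obtains it with bounded drift, and obtains $e^{-ct^2}$ with Lipschitz drift. Our example uses two point masses and a compressible Lipschitz drift on $\mathbb R^4$. It does not address the torus problem.

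**Ideas used in the construction.** Hiding a message by randomizing over a subcode comes from Wyner [1975]. Approximating a channel's output by a code is the resolvability problem of Han and Verdú [1993]. Tensor codes go back to Sourlas [1989], and our Hermite second moment calculation is familiar from the low-degree method [Kunisky et al., 2019]. Gaussian moment matching underlies the lower bounds of Diakonikolas et al. [2017] and Chen et al. [2022]. We realize prescribed marginals by the conditional velocities of flow matching [Lipman et al., 2023]. The work here is to implement such a code by one drift whose Lipschitz constant is independent of dimension.

## 3 Setting and Preliminaries

**The sampler.** Given scores $s_k:\mathbb R^d\to\mathbb R^d$, set $b_k(y)=y+2s_k(y)$ and

$$Y_{k+1}=Y_k+h\,b_k(Y_k)+\sqrt{2h}\,\xi_k,\qquad \xi_k\overset{\text{i.i.d.}}{\sim}\gamma:=\mathcal N(0,I_d).\tag{1}$$

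The horizon is $T=Nh$, and $\mathcal H^x$ is the law of $Y_N$ when $Y_0=x$.

**Definition 1.** For $\Lambda\ge1$, the sampler is *$\Lambda$-Lipschitz* if every $b_k$ is $\Lambda$-Lipschitz and $h\Lambda\le1/4$. For $\alpha\in(0,1]$, an *$\alpha$-list* is a subset of the ball $B(0,2\sqrt d)$ with pairwise distances at least $\alpha\sqrt d$.

An $\alpha$-list has at most $(5/\alpha)^d$ points, and a maximal one is an $\alpha\sqrt d$-net of the ball. For small $c>0$, a sample of $e^{cd}$ Gaussian starts is a $1$-list with high probability.

**The Gaussian reference.** For data law $\gamma$, the exact score is $-y$ at every noise level. Started from the prior, the exact-score sampler has law $\mathcal N(0,v_kI)$, where

$$v_0=1,\qquad v_{k+1}=(1-h)^2v_k+2h.$$

Write $p_T=\mathcal N(0,v_NI)$. We have $1\le v_k\le1+h$, so Pinsker's inequality gives $\mathrm{TV}(p_T,\gamma)\le h\sqrt d$.

**Two elementary bounds.** For two runs with shared noise, iteration of (1) gives

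$$|Y_N^x-Y_N^y|\ge e^{-2\Lambda T}|x-y|,\qquad |(Y_N^x-Y_N^y)-(x-y)|\le(e^{\Lambda T}-1)|x-y|.\tag{2}$$

The output is $\sqrt{2T}e^{\Lambda T}$-Lipschitz in $(\xi_0,\dots,\xi_{N-1})$. Put $\delta(x,y)=|\mathbb EY_N^x-\mathbb EY_N^y|$. Gaussian concentration along the mean difference gives

$$\mathrm{TV}(\mathcal H^x,\mathcal H^y)\ge1-2\exp\Big(-\frac{\delta(x,y)^2}{16Te^{2\Lambda T}}\Big).\tag{3}$$

## 4 Erasure via Coding

### 4.1 Statement

**Theorem 1 (Erasure at a universal horizon).** *There is a universal $T_0$ with the following property. For each $\alpha\in(0,1]$ there are positive constants $\Lambda,h_0,d_0$ depending only on $\alpha$. For all $d\ge d_0$, all $h\le h_0$ and every $\alpha$-list $\mathcal X$, some $\Lambda$-Lipschitz sampler satisfies*

$$\boxed{\ \max_{x\in\mathcal X}\mathrm{TV}(\mathcal H^x,p_T)\le e^{-d/10}\quad\text{for every }T=Nh\ge T_0.\ }\tag{4}$$

*Each of its scores equals $-y$ outside a set of Lebesgue measure at most $e^{-d}$, and*

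$$\mathbb E_{y\sim\gamma}|s_k(y)+y|^2\le e^{-d/2}.$$

*For $kh\ge T_0$, the score is exactly $-y$.*

At the first grid time after $T_0$, (2) keeps any two listed runs $\Omega(\sqrt d)$ apart on every noise path. With the exact score, $\delta(x,y)=(1-h)^N|x-y|$. By (3), its output laws from distinct listed starts remain nearly singular for all $T\le(\log d)/7$.

**Corollary 1 (Arbitrary data).** *Let any sampler have output law $p$ when initialized from $\gamma$. Precede it by the first $\lceil T_0/h\rceil$ steps of Theorem 1. Then its output from every $x\in\mathcal X$ is within $e^{-d/10}+h\sqrt d$ of $p$ in total variation.*

This follows from (4) by data processing.

### 4.2 Proof sketch

The full proof is in Section A. Each start follows the route

$$x_i\ \longrightarrow\ \text{a small sphere}\ \longrightarrow\ \text{a curved sphere with Gaussian moments}\ \longrightarrow\ p_T.$$

**Step 1. Gaussian moments on a sphere (Lemma 1).** Map a sphere of dimension about $d/8$ into $\mathbb R^d$ by a random polynomial of degree $11$. After reweighting by a factor in $[1/2,3/2]$, its image matches all Gaussian moments up to degree proportional to $d$. A bounded period of OU dynamics then makes it exponentially close to Gaussian.

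**Step 2. Disjoint deformations (Lemma 2).** Give each start its own polynomial, and interpolate linearly from a small sphere around that start. The large codimension lets all these spheres move simultaneously with bounded distortion, while staying $\Omega(\sqrt d)$ apart.

**Step 3. One drift (Lemma 3 and Section A.2).** A thin Gaussian cloud around a moving sphere is transported by a conditional velocity. The derivative of this velocity is given by posterior covariances, which are bounded independently of $d$ near the sphere. Cutoffs join the velocities on the disjoint tubes into one Lipschitz field. Leaving a tube is exponentially unlikely.

## 5 Diversity

### 5.1 Statement

**Theorem 2 (Random starts survive).** *For every $N\ge1$ and $0<h\le1/4$ there are $c,d_1>0$, depending only on $N$ and $h$, such that the following holds for $d\ge d_1$. Fix any $\Lambda$-Lipschitz sampler with these $N$ and $h$. With probability at least $1-e^{-cd}$ over independent $x,y\sim\gamma$,*

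$$\delta(x,y)^2\ge cd,\qquad \mathrm{TV}(\mathcal H^x,\mathcal H^y)\ge1-2e^{-cd}.$$

Projected output variances are at most $2Te^{2\Lambda T}$. Hence the certificate of Nguyen and Lauw [2026] is positive for typical pairs once $d$ is large, whether or not the score is accurate.

**Theorem 3 (The fastest decay in fixed dimension).**

*(i) Every $\Lambda$-Lipschitz sampler satisfies, for $x\ne y$,*

$$\mathrm{TV}(\mathcal H^x,\mathcal H^y)\ge\exp(-Ce^{CT}),$$

*where $C$ depends only on $d$, $\Lambda$ and $|x-y|$.*

*(ii) There is a universal $\Lambda_1$ with the following property. Let $d\ge4$ and $x\ne y$. For every sufficiently large $T$, and then every sufficiently large $N$, some $\Lambda_1$-Lipschitz sampler with $h=T/N$ satisfies*

$$\mathrm{TV}(\mathcal H^x,\mathcal H^y)\le\exp(-e^{T/3}).$$

### 5.2 Proof sketch

The full proofs are in Sections B and C.

**Step 1. Random starts.** We follow the variance of $\mathbb E[Y_N\mid Y_k]$ backward in $k$. If it were small before a noise step, Gaussian integration by parts would make all low Hermite levels small as well. Lipschitz continuity controls the high levels, so the variance would also be small after the step.

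**Step 2. The lower bound.** Transport increases the mean squared frequency of the difference of two laws at most exponentially in time. Gaussian smoothing cannot increase it. This frequency bounds the rate at which the difference decays.

**Step 3. The example.** We expand one coordinate into a wide Gaussian and use it to rotate the signal by a random phase. Contracting that coordinate hides the phase to doubly exponential accuracy.

### 5.3 Three regimes

Fix the step size and Lipschitz bound, let $d$ grow, and consider starts at distance of order $\sqrt d$.

- *Short horizon.* If $\Lambda T\le1/4$, then (2) and (3) make every such pair nearly singular.
- *Bounded horizon, prescribed starts.* For $\Lambda$ a large enough constant, Theorem 1 erases an entire net.
- *Bounded horizon, random starts.* Theorem 2 preserves a typical pair.

The last two statements apply to the same sampler. It can erase every point of an $\alpha\sqrt d$-net while distinguishing two typical Gaussian starts, each within $\alpha\sqrt d$ of that net.

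## 6 Discussion

**Contraction and training loss.** Separation of coupled trajectories does not certify diversity, even together with a Lipschitz bound and exponentially small $L^2$ score error. These conditions also cannot guarantee that an output can be attributed to one of several prescribed initial noises.

**Open questions.** The constant in Theorem 2 deteriorates very rapidly with $N$. We do not know whether it can be made uniform as $h\to0$ at a fixed horizon. We also do not know the optimal dependence on $d$ in Theorem 3(i), or whether the accuracy assertion of Theorem 1 extends to general data laws.

**Conclusion.** A Lipschitz sampler never erases a start exactly, but it can erase exponentially many prescribed starts to exponential accuracy in bounded time.

## A Full Proof of Theorem 1

Throughout, $d$ is sufficiently large.

| Notation | Meaning |
|---|---|
| $\mathbb S,\ \nu$ | unit sphere of $\mathbb R^n\subset\mathbb R^d$, $n=\lfloor d/8\rfloor$, and its uniform law |
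| $\mathcal T$ | $11$-linear map $(\mathbb R^n)^{11}\to\mathbb R^d$ with independent $\mathcal N(0,1)$ coefficients |
| $F(g)$ | $\mathcal T(g,\dots,g)$ |
| $Z$ | an independent standard Gaussian in $\mathbb R^d$ |

For $g,g'\in\mathbb S$, the vectors $F(g)$ and $F(g')$ are jointly Gaussian and standard, with cross-covariance $\langle g,g'\rangle^{11}I$.

We use two volume bounds. A subset of a radius-$R$ ball in $\mathbb R^m$ contains an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^m$. A ball of radius $r\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi er^2)^{d/2}$.

### A.1 Lemmas

**Lemma 1 (A sphere that noise makes Gaussian).** *There are universal $K_0,\rho_0>0$ and an event of probability at least $1/2$ on which the following hold. The multilinear operator norm of $\mathcal T$ is at most $K_0\sqrt d$. There is a probability density $w:\mathbb S\to[1/2,3/2]$ such that, for $g\sim w\nu$ and $0\le\rho\le\rho_0$,*

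$$\mathrm{TV}\Big(\operatorname{law}\big(\rho F(g)+\sqrt{1-\rho^2}Z\big),\gamma\Big)\le e^{-d}.$$

*Proof.* **(i) The norm.** Regard $\mathcal T$ as a scalar $12$-linear form. Nets of mesh $1/24$ in its arguments capture half its norm and contain at most $49^{12d}$ tuples. A Gaussian union bound gives $\|\mathcal T\|\le K_0\sqrt d$ with probability at least $3/4$.

**(ii) Hermite estimates.** Let $(H_{\mathbf a})$ be the orthonormal Hermite basis of $L^2(\gamma)$, and let $\mathcal P_j$ be the span of those with $|\mathbf a|=j$. We use two standard facts [Janson, 1997]. Hypercontractivity gives $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $f\in\mathcal P_j$ and $q\ge2$. Mehler's formula gives, with $B=K_0^2+1$,

$$\sum_{\mathbf a}t^{|\mathbf a|}H_{\mathbf a}(x)^2=(1-t^2)^{-d/2}e^{t|x|^2/(1+t)}\le e^{Btd}\qquad\big(0\le t\le\tfrac12,\ |x|\le K_0\sqrt d\big).\tag{5}$$

Set $A_0=1$ and $A_j=(e^{B+4}d/j)^j$. These numbers increase for $j\le d$ and satisfy $A_{i+j}\le A_iA_j$. For a polynomial with Hermite components $f_j\in\mathcal P_j$, define

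$$\|f\|_*=\sum_jA_j\|f_j\|_2.$$

For $1\le j\le d/2$ we have $\dim\mathcal P_j\le(2ed/j)^j\le A_j$. Taking $t=j/d$ in (5) and applying Cauchy–Schwarz at each level gives

$$|f(x)|\le\|f\|_*\qquad\big(\deg f\le d/2,\ |x|\le K_0\sqrt d\big).\tag{6}$$

Let $f\in\mathcal P_j$ and $f'\in\mathcal P_i$, with $1\le j\le d/2$ and $i\le d/2$. Hölder's inequality with exponents $2+d/j$ and $2+4j/d$, followed by hypercontractivity, gives

$$\|ff'\|_2\le e^j(1+d/j)^{j/2}\|f\|_2\|f'\|_2.$$

The product has at most $2j+1$ nonzero Hermite components, all of degree at most $i+j$. Since $(2j+1)e^j(1+d/j)^{j/2}\le A_j$, we obtain

$$\|f\psi\|_*\le A_j^2\|f\|_2\|\psi\|_*\qquad(\deg\psi\le d/2).\tag{7}$$

**(iii) Approximate moments.** Let $\mu=F_\#\nu$ and $\ell_j=\sum_{|\mathbf a|=j}\mu(H_{\mathbf a})H_{\mathbf a}$. For independent $g,g'\sim\nu$ and $q\ge2$, comparison with a Gaussian vector gives $\mathbb E|\langle g,g'\rangle|^q\le(q/n)^{q/2}$. Hence, for $1\le j\le d/2$,

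$$\mathbb E\|\ell_j\|_2^2=\dim\mathcal P_j\cdot\mathbb E\langle g,g'\rangle^{11j}\le A_j(11j/n)^{11j/2}.$$

It follows that $\mathbb E[A_j^2\|\ell_j\|_2]\le[C_1(j/d)^{1/4}]^j$ for a universal $C_1$. Choose $0<\beta\le1/4$ with $C_1(2\beta)^{1/4}\le1/13$, and put $m=\lfloor\beta d\rfloor$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{j=1}^{2m}A_j^2\|\ell_j\|_2\le\tfrac13.\tag{8}$$

We work on the intersection of this event with the event in (i).

**(iv) Exact moments.** Put $\ell=\sum_{j=1}^{2m}\ell_j$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $m$. By (7) and (8), the map

$$\psi\longmapsto-\Pi[\ell(1+\psi)]$$

is a $1/3$-contraction in $\|\cdot\|_*$ on that space. Its fixed point satisfies $\|\psi\|_*\le\frac13(1+\|\psi\|_*)$, so $\|\psi\|_*\le1/2$. By (6), $w=1+\psi\circ F$ takes values in $[1/2,3/2]$.

The measures $\mu$ and $(1+\ell)\gamma$ agree on polynomials of degree at most $2m$. Thus, for $\deg f\le m$,

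$$\int f(F(g))w(g)\,\mathrm d\nu=\int f\,(1+\psi)(1+\ell)\,\mathrm d\gamma=\int f\,\mathrm d\gamma.$$

Taking $f=1$ shows that $w$ is a probability density.

**(v) Noise.** Let $X=F(g)$ with $g\sim w\nu$. For $2\rho^2\le1$, the $\chi^2$ divergence of $\rho X+\sqrt{1-\rho^2}Z$ from $\gamma$ is

$$\sum_{|\mathbf a|>m}\rho^{2|\mathbf a|}\big(\mathbb EH_{\mathbf a}(X)\big)^2\le(2\rho^2)^{\beta d}e^{Bd/2},$$

by Jensen's inequality and (5) with $t=1/2$. This is at most $e^{-2d}$ for $\rho$ below a universal $\rho_0$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

Call a tensor *good* if it lies in the event of Lemma 1. Write $\mathcal X=\{x_1,\dots,x_M\}$ and $a=\alpha/4$. Given good tensors $\mathcal T_i$ and $\vartheta\in[1/2,2]$, define

$$\varphi_{i,s}(g)=(1-s)\Big(\frac{x_i}{\sqrt d}+ag\Big)+s\vartheta\frac{F_i(g)}{\sqrt d},\qquad 0\le s\le1.$$

On the unit ball of $\mathbb R^n$, the maps $\varphi_{i,s}$ and $\partial_s\varphi_{i,s}$, and their first two derivatives in $g$, are bounded in operator norm by a universal $K\ge1$.

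**Lemma 2 (Disjoint deformations).** *There is $\lambda=\lambda(\alpha)\in(0,a/2]$ with the following property. For every $\vartheta\in[1/2,2]$, good tensors can be chosen so that, for all $s\in[0,1]$, $g,g'\in\mathbb S$ and $i\ne j$,*

$$|\varphi_{i,s}(g)-\varphi_{i,s}(g')|\ge\lambda|g-g'|,\qquad |\varphi_{i,s}(g)-\varphi_{j,s}(g')|\ge\lambda.$$

*Proof.* Draw the tensors independently, each conditioned to be good. Put $s_0=a/(2K)$. For $s\le s_0$, the map $\varphi_{i,s}-\varphi_{i,0}$ has supremum and Lipschitz constant at most $a/2$. Both conclusions then hold with $\lambda=a/2$.

For $s\ge s_0$, consider the two kinds of vector

$$D=\varphi_{i,s}(g)-\varphi_{j,s}(g'),\qquad D=\frac{\varphi_{i,s}(g)-\varphi_{i,s}(g')}{|g-g'|}\quad(g\ne g').$$

Without conditioning, each is Gaussian with scalar covariance at least $s_0^2I/(8d)$. For the second kind this uses $(1-R^{11})/(1-R)\ge1/2$ for $R=\langle g,g'\rangle\in[-1,1)$. Conditioning at most two tensors multiplies probabilities by at most $4$. Bounding the Gaussian density by its maximum gives

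$$\mathbb P(|D|\le2\lambda)\le4(10\lambda/s_0)^d.$$

The second kind equals $\int_0^1\nabla\varphi_{i,s}(g'+t(g-g'))u\,\mathrm dt$, where $u=(g-g')/|g-g'|$. Set $u=0$ for the first kind. For good tensors, both kinds are $2K$-Lipschitz in $(s,g,g',u)$. The admissible parameters lie in a ball of radius $2$ in dimension $3n+1\le d/2$. They therefore contain a $\lambda/(2K)$-net of size at most $(9K/\lambda)^{d/2}$.

The probability that $|D|\le2\lambda$ for some indices and some net point is at most

$$4(5/\alpha)^{2d}(9K/\lambda)^{d/2}(10\lambda/s_0)^d.$$

This is below $1$ for sufficiently small $\lambda(\alpha)$. Outside that event, $|D|\ge\lambda$ for every admissible parameter. ∎

**Lemma 3 (Posterior variance in a tube).** *Let $\varphi=\varphi_{i,s}$ be as in Lemma 2. Put $\kappa=\lambda^2/(8K^2)$ and let $0<r\le\lambda\kappa/6$. There is $\sigma_*\in(0,r/2]$, depending only on $r$ and $K$, with the following property. Suppose $\operatorname{dist}(z,\varphi(\mathbb S))\le2r$, $0<\sigma\le\sigma_*$ and $1/2\le w\le3/2$. Under the law proportional to*

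$$w(g)\exp\Big(-\frac{d|z-\varphi(g)|^2}{2\sigma^2}\Big)\nu(\mathrm dg),$$

*every $1$-Lipschitz function has variance at most $C(\lambda)/d$. The same bound holds under every law proportional to $w(g)e^{\langle\theta,g\rangle}\nu(\mathrm dg)$.*

*Proof.* The weight multiplies normalized densities, and therefore variances, by at most $3$. Assume $w=1$ and call the first law $\pi$.

Choose $g_0$ with $|z-\varphi(g_0)|\le2r$, and let $\mathcal C=\{g\in\mathbb S:|g-g_0|\le\kappa\}$. Along a unit-speed great circle, $|\varphi'|\ge\lambda$ and $|\varphi''|\le2K$. Within $\mathcal C$,

$$\big(\tfrac12|z-\varphi|^2\big)''\ge\lambda^2-2K(2r+K\kappa)\ge\lambda^2/2.$$

We use the following Poincaré inequality [Kolesnikov and Milman, 2017]. On a compact connected manifold with convex boundary, if $\mathrm{Ric}+\nabla^2U\succeq cI$ with $c>0$, then the law proportional to $e^{-U}$ satisfies $\operatorname{Var}f\le c^{-1}\mathbb E|\nabla f|^2$. The cap is convex, so the variance conditional on $\mathcal C$ is at most $2\sigma^2/(\lambda^2d)$.

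Outside $\mathcal C$ we have $|z-\varphi|\ge\lambda\kappa-2r\ge4r$. On the cap of radius $r/K$ around $g_0$ we have $|z-\varphi|\le3r$, and this cap has $\nu$-measure at least $(r/(3K))^n$. Hence

$$\pi(\mathcal C^c)\le(3K/r)^n e^{-7r^2d/(2\sigma^2)}\le e^{-d}$$

for small $\sigma_*$. Centering $f$ at its conditional mean on $\mathcal C$ gives

$$\operatorname{Var}_\pi f\le\frac{2\sigma^2}{\lambda^2d}+4e^{-d}.$$

For the second family, rotate so that $\theta=|\theta|e_1$ and write $g=(\cos t,\sin t\cdot g^\perp)$. The variable $g^\perp$ is uniform on $S^{n-2}$ and independent of $t$. Conditional on $t$, the variance of $f$ is at most $1/(n-2)$. Moreover, $\mathbb E[f\mid t]$ is $1$-Lipschitz in $t$, so it remains to show $\operatorname{Var}t\le C/n$.

The density of $t$ is proportional to $(\sin t)^{n-2}e^{|\theta|\cos t}$. On $(0,\pi/2]$ it is $(n-2)$-strongly log-concave. Let $t_*\le\pi/2$ be its mode. Integration by parts on this interval, whose boundary term has the favorable sign, gives

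$$\mathbb E\big[(t-t_*)^2\,\big|\,t\le\pi/2\big]\le\frac1{n-2}.$$

For $t>\pi/2$, put $u=t-\pi/2$. The density at $t$ is at most the density at $\pi-t$, and

$$(t-t_*)^2\le2(\pi-t-t_*)^2+8u^2.$$

Conditional on $u>0$, its density is a decreasing multiple of $e^{-(n-2)u^2/2}$, so its second moment is at most $1/(n-2)$. Altogether $\operatorname{Var}t\le11/(n-2)$. ∎

### A.2 Proof of Theorem 1

**(i) Parameters.** Take $\lambda$ from Lemma 2. Choose $r\le\lambda\kappa/6$ so small that

$$(5/\alpha)(3K/r)^{1/8}\cdot17r\le e^{-1},\tag{9}$$

and take $\sigma_*$ from Lemma 3. Constants $C$ below depend only on $\alpha$.

Assume $h\le\sigma_*^2/8$ and set

$$k_0=\lfloor\sigma_*^2/(2h)\rfloor,\quad \sigma^2=2hk_0,\quad J=\lceil1/h\rceil,\quad t_j=(k_0+jJ)h\quad(j=0,1,2).$$

Then $\sigma^2-2h\ge\sigma_*^2/2$ and $t_2\le5$. Put $\vartheta^2=v_{k_0+2J}-\sigma^2$, so $\vartheta\in[1/2,2]$. Fix tensors from Lemma 2, with weights $w_i$ from Lemma 1. Define

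$$\Phi_{i,t}(g)=\begin{cases}x_i,&0\le t\le t_0,\\ x_i+\dfrac{t-t_0}{Jh}\,a\sqrt d\,g,&t_0\le t\le t_1,\\ \sqrt d\,\varphi_{i,(t-t_1)/(Jh)}(g),&t_1\le t\le t_2.\end{cases}$$

Both $\Phi_{i,t}$ and $\dot\Phi_{i,t}$ have supremum and Lipschitz constant at most $K\sqrt d$. The sets $\Gamma_{i,t}=\Phi_{i,t}(\mathbb S)$ are at mutual distance at least $\lambda\sqrt d$. Their neighborhoods of radius $2r\sqrt d$, which we call tubes, are disjoint.

**(ii) An ideal chain for each start.** For $t\in[kh,(k+1)h)$, put

$$\sigma_t^2=\begin{cases}2kh,&k<k_0,\\ \sigma^2-2(t-kh),&k\ge k_0,\end{cases}\qquad U_{i,t}=\Phi_{i,t}(g)+\sigma_tZ,\quad g\sim w_i\nu.$$

Set $V_{i,t}=0$ for $t<t_0$. For later times, set

$$V_{i,t}(y)=\mathbb E\Big[\dot\Phi_{i,t}(g)+\frac{\Phi_{i,t}(g)-y}{\sigma_t^2}\,\Big|\,U_{i,t}=y\Big].$$

Within each step this is the conditional mean of $\dot U_{i,t}$, so the laws of $U_{i,t}$ solve the continuity equation with velocity $V_{i,t}$. Differentiating the posterior gives, for $t\ge t_0$,

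$$\nabla V_{i,t}(y)=\frac{\operatorname{Cov}(\dot\Phi,\Phi\mid y)-I}{\sigma_t^2}+\frac{\operatorname{Cov}(\Phi,\Phi\mid y)}{\sigma_t^4}.\tag{10}$$

Thus $V_{i,t}$ is globally Lipschitz, with a constant that may depend on $d$. Its flow therefore carries $\operatorname{law}(U_{i,kh})$ to $\operatorname{law}(U_{i,t})$ within the step.

Let $\Psi_{i,k}$ be the flow map over step $k$. The chain

$$Y_{k+1}=\Psi_{i,k}(Y_k)+\sqrt{2h}\,\xi_k,\qquad Y_0=x_i,$$

has $Y_k\sim\operatorname{law}(U_{i,kh})$. Indeed, after $t_0$ the added noise restores the variance $2h$ removed by the flow. At time $t_2$ its law is that of $\vartheta F_i(g)+\sigma Z$.

**(iii) One Lipschitz drift.** We have $|V_{i,t}(y)|\le C(\sqrt d+|y|)$ everywhere. For $t\in[t_0,t_1]$, the posterior of $g$ belongs to the second family in Lemma 3. For $t\in[t_1,t_2]$ and $y$ in the $i$th tube, it belongs to the first. In both cases the covariances in (10) have operator norm at most $C$. On the $i$th tube, therefore,

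$$\|\nabla V_{i,t}\|_{\rm op}\le C,\qquad |V_{i,t}(y)|+|y|\le C\sqrt d.$$

Let $\chi_{i,t}(y)$ be $2-\operatorname{dist}(y,\Gamma_{i,t})/(r\sqrt d)$, clipped to $[0,1]$. With $\omega=-h^{-1}\log(1-h)\in[1,2]$, define

$$V_t(y)=-\omega y+\sum_i\chi_{i,t}(y)\big(V_{i,t}(y)+\omega y\big).$$

The cutoffs have disjoint supports and Lipschitz constant $1/(r\sqrt d)$. Hence $V_t$ is $\Lambda_0$-Lipschitz for some $\Lambda_0=\Lambda_0(\alpha)\ge1$. Set

$$\Lambda=2\Lambda_0,\qquad h_0=\min\Big\{\frac{\sigma_*^2}8,\ \frac1{8\Lambda_0},\ \frac r{3K+2}\Big\}.$$

Let $\Psi_k$ be the flow map of $V_t$ over step $k$. For $kh<t_2$, take $b_k=(\Psi_k-\mathrm{id})/h$, and afterward take $b_k(y)=-y$. Grönwall's inequality gives $\operatorname{Lip}(b_k)\le(e^{\Lambda_0h}-1)/h\le\Lambda$.

**(iv) Comparison with the ideal chains.** Apply Grönwall's inequality along the ideal flow, using the Lipschitz constant of $V_t$, and then Cauchy–Schwarz. This gives

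$$\mathbb E|\Psi_{i,k}-\Psi_k|^2(U_{i,kh})\le2h\int_{kh}^{(k+1)h}\mathbb E|V_{i,t}-V_t|^2(U_{i,t})\,\mathrm dt.$$

Since $\sigma_t\le r/2$, the two velocities agree at $U_{i,t}$ whenever $|Z|\le2\sqrt d$. The complementary event has probability at most $e^{-d/2}$. The chain rule for relative entropy up to time $t_2$ now gives

$$\begin{aligned}\mathrm{KL}(\text{ideal}\,\|\,\text{actual})&=\sum_k\frac{\mathbb E|\Psi_{i,k}-\Psi_k|^2(U_{i,kh})}{4h}\\&\le C\,\mathbb E\big[(d+|Z|^2)\mathbf 1_{|Z|>2\sqrt d}\big]\le Cde^{-d/4}.\end{aligned}$$

By Pinsker's inequality, the laws at time $t_2$ differ by at most $C\sqrt d\,e^{-d/8}$.

**(v) Erasure.** Continue the ideal chain with the exact score. Because $\vartheta^2+\sigma^2=v_{k_0+2J}$, its output has the law of

$$\sqrt{v_N}\big(\rho F_i(g)+\sqrt{1-\rho^2}Z\big),\qquad \rho=\frac{\vartheta(1-h)^{N-k_0-2J}}{\sqrt{v_N}}\le2e^{-(T-5)}.$$

Take $T_0=5+\log(2/\rho_0)$, which is universal. Lemma 1 and data processing give

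$$\mathrm{TV}(\mathcal H^{x_i},p_T)\le e^{-d}+C\sqrt d\,e^{-d/8}\le e^{-d/10}$$

for $d\ge d_0(\alpha)$.

**(vi) Score accuracy.** We have $b_k(y)=-y$ unless the path $e^{-\omega(t-kh)}y$ meets a tube during step $k$. If it does, then $|y|\le2(K+1)\sqrt d$. During the step the path moves by at most $h|y|$, and each $\Gamma_{i,t}$ moves by at most $hK\sqrt d$. Thus $y$ lies within $3r\sqrt d$ of some $\Gamma_{i,kh}$.

These points are covered by $M(3K/r)^n$ balls of radius $4r\sqrt d$, each of volume at most $(17r)^d$. By (9), their total volume is at most $e^{-d}$. The function $s_k(y)+y=(b_k(y)+y)/2$ is $C$-Lipschitz and vanishes outside $B(0,2(K+1)\sqrt d)$, so it is bounded by $C\sqrt d$. Its squared $L^2(\gamma)$ norm is at most $Cde^{-d}\le e^{-d/2}$. ∎

## B Full Proof of Theorem 2

All tensor norms in this section are Hilbert–Schmidt norms.

**(i) Normalization.** Put $y_k=Y_k/\sqrt{2h}$, with $Y_0\sim\gamma$. Then

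$$y_{k+1}=G_k(y_k)+\xi_k,\qquad \operatorname{Lip}(G_k-\mathrm{id})\le\tfrac14.$$

In law, every $y_k$ has the form $U+Z$ with $Z$ standard Gaussian and independent of $U$. This includes $k=0$ because $2h\le1$.

The function $u_k(y)=\mathbb E[y_N\mid y_k=y]$ is $L$-Lipschitz with $L=2^N$. Define

$$E_k=\frac{\operatorname{tr}\operatorname{Cov}(u_k(y_k))}{L^2d}.$$

The last noise step gives $E_N\ge L^{-2}$.

**(ii) Hermite levels.** Fix $k<N$. Let $\psi(x)=\mathbb Eu_{k+1}(x+\xi_k)$ and $X=G_k(y_k)$, so that $u_k(y_k)=\psi(X)$. Put $W_0=\psi-\mathbb E\psi(X)$, put $W_j=\nabla^j\psi$ for $j\ge1$, and set

$$a_j^2=\frac{\mathbb E\|W_j(X)\|^2}{L^2d\,j!}.$$

The Hermite expansions of $u_{k+1}(x+\xi_k)$ and its gradient give

$$E_k=a_0^2,\qquad E_{k+1}=\sum_{j\ge0}a_j^2,\qquad \sum_{j\ge1}\frac{\|W_j(x)\|^2}{(j-1)!}\le L^2d\quad\text{for all }x.\tag{11}$$

In particular, $\sum_jja_j^2\le1$.

**(iii) Adjacent levels.** Condition on $U$, and view $f=W_j(G_k(U+Z))$ and $A=W_{j+1}(G_k(U+Z))$ as functions of $Z$. Both are Lipschitz by (11). Since $\nabla f=A\nabla G_k$,

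$$\langle A,\nabla f\rangle\ge\tfrac34\|A\|^2\quad\text{almost everywhere}.$$

Let $\nabla^*$ be the adjoint of $\nabla$ in Gaussian space. The standard divergence bound $\mathbb E\|\nabla^*A\|^2\le\mathbb E\|A\|^2+\mathbb E\|\nabla A\|^2$ [Nualart, 2006, §1.3] and (11) give

$$\mathbb E\|\nabla^*A\|^2\le\tfrac{25}{16}L^2d\,(j+1)!.$$

Integrate by parts, average over $U$, and apply Cauchy–Schwarz:

$$\tfrac34a_{j+1}^2(j+1)!\le\tfrac54a_j\sqrt{j!\,(j+1)!}.$$

Thus $a_{j+1}^2\le2a_j$. By induction, $a_j^2\le4E_k^{2^{-j}}$.

**(iv) Backward induction.** If $E_k\le1$, then for every integer $J\ge1$,

$$E_{k+1}\le4J\,E_k^{2^{-J}}+\frac1J.$$

Suppose $E_{k+1}\ge v$ with $0<v\le1$, and take $J=\lceil2/v\rceil$. Then $E_k\ge(v/(8J))^{2^J}$, which also holds if $E_k>1$. After $N$ iterations, $E_0\ge c_N>0$, where $c_N$ depends only on $N$.

For independent Gaussian starts, $\mathbb E\delta(x,y)^2=4hL^2dE_0$. The function $\delta$ is $\sqrt2L$-Lipschitz in $(x,y)$. Gaussian concentration therefore gives $\delta^2\ge cd$ with probability at least $1-e^{-cd}$ for large $d$. Apply (3), use $\Lambda T\le N/4$, and decrease $c$. ∎

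## C Full Proof of Theorem 3

### C.1 The lower bound

Write $\ell=|x-y|$. Constants here depend only on $d,\Lambda,\ell$. Let $\eta_k$ be the difference of the two densities at step $k$. Put $k_0=\lfloor1/(4\Lambda h)\rfloor$ and $t_0=k_0h$, so that $1/8\le\Lambda t_0\le1/4$. We may assume $N\ge k_0$, since appending steps cannot increase total variation.

**(i) Bounds at time $t_0$.** Decompose $\xi_j=W/\sqrt{k_0}+\xi_j^\perp$ for $j<k_0$, where $W=k_0^{-1/2}\sum_j\xi_j$ is independent of the residuals. Fix the residuals. By (1), the map $W\mapsto Y_{k_0}/\sqrt{2t_0}$ differs from the identity by a map with Lipschitz constant at most $\Lambda t_0e^{\Lambda t_0}\le1/2$. Both densities are therefore at most $(\pi t_0)^{-d/2}$. Each later step multiplies their suprema by at most $e^{2dh\Lambda}$. Hence

$$\|\eta_{k_0}\|_2\le C,\qquad \|\eta_N\|_\infty\le Ce^{CT}.$$

Let $z=\mathbb EY_{k_0}^y$, $R=2\ell+10\sqrt d$ and $e=(x-y)/\ell$. Define

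$$f(v)=\langle e,v-z\rangle\,\chi(|v-z|/R),$$

where $\chi(s)$ is $2-s$ clipped to $[0,1]$. Then $f$ is $3$-Lipschitz and $\|f\|_{H^1}\le C$.

Couple the runs by shared noise. The Gaussian Poincaré inequality gives $\mathbb E|Y_{k_0}^y-z|^2\le d$. With probability at least $0.99$, both runs thus lie in $B(z,R)$. On that event, (2) gives $f(Y_{k_0}^x)-f(Y_{k_0}^y)\ge\ell/2$. This difference is always at least $-9\ell/2$. Therefore $\int f\eta_{k_0}\ge\ell/3$, and $\|\eta_{k_0}\|_{H^{-1}}\ge1/C$.

**(ii) Frequency growth.** Set $Q(\eta)=\|\eta\|_2^2/\|\eta\|_{H^{-1}}^2$. The map $G=\mathrm{id}+hb_k$ is a bijection, and both $G$ and $G^{-1}$ are $e^{2h\Lambda}$-Lipschitz. Change of variables and duality with $H^1$ give

$$\|G_\#\eta\|_2\le e^{dh\Lambda}\|\eta\|_2,\qquad \|G_\#\eta\|_{H^{-1}}\ge e^{-(d+2)h\Lambda}\|\eta\|_{H^{-1}}.$$

Transport thus multiplies $Q$ by at most $e^{(4d+4)h\Lambda}$.

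The quantity $Q(\eta)$ is the mean of $1+|\xi|^2$ under the law proportional to $|\widehat\eta(\xi)|^2/(1+|\xi|^2)$. The noise step reweights this law by the decreasing function $e^{-2h|\xi|^2}$, so it does not increase $Q$. By Jensen's inequality, it multiplies the $H^{-1}$ norm by at least $e^{-hQ}$.

Consequently $Q\le Ce^{CT}$ throughout, and

$$\|\eta_N\|_2\ge\|\eta_N\|_{H^{-1}}\ge\exp(-Ce^{CT}).$$

The inequality $\|\eta_N\|_1\ge\|\eta_N\|_2^2/\|\eta_N\|_\infty$ finishes the proof. ∎

### C.2 The example

It suffices to construct the example for $\mathrm dY=b(t,Y)\,\mathrm dt+\sqrt2\,\mathrm dB$, with a strict inequality. Our drift will be uniformly Lipschitz in space and piecewise continuous in time. Girsanov's theorem bounds the relative entropy to its Euler scheme by

$$\frac14\int_0^T\mathbb E\big|b(t,Y_t)-b(h\lfloor t/h\rfloor,Y_{h\lfloor t/h\rfloor})\big|^2\,\mathrm dt,$$

which tends to zero with $h$.

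After an isometry, the starts are $(z,u)=(0,\pm a_0e_3)\in\mathbb R\times\mathbb R^3$. Any further coordinates have equal starts and zero drift. Put $\tau=(T-\pi/2)/2$ and $S=e^{\tau/2}$.

**(i) Expansion.** On $[0,\tau]$, use drift $(z,0)$. At its end, $z\sim\mathcal N(0,S^4-1)$ and $u\sim\mathcal N(\pm a_0e_3,2\tau I)$ are independent.

**(ii) Rotation.** For $\theta=t-\tau\in[0,\pi/2]$, put

$$n(t,z)=\big(\sin\theta\cos(z/S),\ \sin\theta\sin(z/S),\ \cos\theta\big).$$

Primes denote derivatives in $z$. Let $r$ be the density of $\mathcal N(0,S^4-1+2\theta)$ and $\phi$ that of $\mathcal N(0,2tI_3)$. Since $|n'|^2=\sin^2\theta/S^2$ does not depend on $z$, we can define $a(t)$ by $\dot a=-a|n'|^2$ and $a(\tau)=a_0$. Set

$$\zeta=\partial_tn-2\frac{r'}rn'-n''-|n'|^2n,\qquad M=\zeta n^\top-n\zeta^\top-\frac{a^2}{2t}n'n'^\top.$$

Because $|n|=1$, both $n'$ and $\zeta$ are orthogonal to $n$.

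We claim that, for $m=\pm an$, both densities $p^\pm=r(z)\phi(u-m)$ solve the Fokker–Planck equation with the same drift $(0,Mu)$. Direct differentiation gives

$$\Delta p^\pm-\partial_tp^\pm=r\big[\pm a\,\zeta\cdot\nabla\phi+(m'\cdot\nabla)^2\phi\big].$$

In $\operatorname{div}_u(Mu\,p^\pm)$, the skew part of $M$ produces the first term, because it sends $m$ to $\pm a\zeta$ and $\nabla\phi$ is parallel to $u-m$. The symmetric part produces the second, because $m'\cdot m=0$ implies

$$-\frac{m'(m'\cdot u)}{2t}\,\phi=m'(m'\cdot\nabla\phi).$$

This proves the claim.

For large $T$ and $|z|\le S^3$, we have $\|M\|\le C$ and $\|M'\|\le C/S$, with $C$ universal. We use the truncated drift $(0,M(t,\bar z)\bar u)$, where $\bar z$ is the projection onto $[-S^3,S^3]$ and $\bar u$ is the projection onto $B(0,S)$. Its Lipschitz constant is universal.

For this drift, $p^\pm$ solves the Fokker–Planck equation with a source supported on $\{|z|>S^3\}\cup\{|u|>S\}$. The source is bounded by $p^\pm$ times a fixed polynomial in $S,|z|,|u|$. Gaussian tails and Duhamel's formula in $L^1$ show that the actual laws differ from $p^\pm$ by at most $e^{-cS^2/T}$ for large $T$.

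**(iii) Hiding the phase.** For the remaining time $\tau$, use drift $(-z,0)$. Start this stage from $p^\pm$, and let $z_*$ denote the initial value of $z$. The output is

$$z_T=e^{-\tau}z_*+\sqrt{1-e^{-2\tau}}\,Z_1,\qquad u_T=\pm a\big(\cos(z_*/S),\sin(z_*/S),0\big)+\sqrt{2T}\,Z_2,$$

where $z_*,Z_1,Z_2$ are independent.

Given $z_T$, the variable $z_*$ is Gaussian with variance at least $(S^4-1)/2\ge S^4/4$. The $j$th Fourier coefficient of the conditional law of $z_*/S$ modulo $2\pi$ thus has modulus at most $e^{-j^2S^2/8}$. That law is within $2e^{-S^2/8}$ of uniform.

If the phase were exactly uniform given $z_T$, the two signs would give identical output laws. The actual total variation distance is therefore at most

$$4e^{-S^2/8}+2e^{-cS^2/T}.$$

Since $S^2=e^{T/2-\pi/4}$, this is less than $\exp(-e^{T/3})$ for large $T$. ∎
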